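# A Short Proof of the Amplitude-Dependent Bode Bound for Lur'e Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebbekx, Tóth, Das and Chaffey bound the gain of a scalar Lur'e system in terms of the frequency and harmonic energy of a half-wave symmetric periodic input. They assume a stable, strictly proper, rational linear block, an odd slope-restricted nonlinearity, and a scaled graph separation condition. We give a short, self-contained proof of their theorem under the same assumptions. A contraction on the whole time axis yields well-posedness and convergence to the periodic response. One triangle inequality yields the gains for both the signal and its derivative. Scaling the input then shows that every positive solution of their amplitude inequality bounds the steady-state output. No nonlinear feedback stability theorem, state-space convergence theorem or calculus of scaled graphs is used.

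## I. Introduction

The Bode diagram of a *Linear Time-Invariant* (LTI) system depends on frequency alone, whereas that of a nonlinear system must also account for the size of the input. The *Scaled Relative Graph* (SRG), introduced in [2] and brought to feedback analysis in [3], gives rigorous bounds for such diagrams. Frequency-dependent bounds were obtained in [4], and amplitude dependence was added for Lur'e systems in [1]. Related developments include a multivariable Bode diagram based on integral quadratic constraints [5] and supremum-norm gains for periodic inputs [6].

The main result of [1] is its Theorem 1, and the proof given there is the only one we know. It obtains well-posedness from an incremental homotopy theorem [7] and periodicity from a state-space convergence theorem [8]. The gains come from a further stability theorem for scaled graphs, the hyperbolic convex hull description of LTI graphs [9], and a theory of derivative maps.

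In this paper, we prove that theorem without any of these results. The proof has three steps. First, we solve the loop on the whole time axis in an exponentially weighted norm. The resulting estimate gives causality, decay of transients and continuity in the input at once. Second, we read the gain directly from the definition of the scaled graph. The same inequality, applied to time differences, gives the derivative gain. Third, we scale the input up from zero and observe that the output amplitude cannot cross a solution of the amplitude inequality. The only outside tools are Banach's fixed point theorem, basic Fourier and real analysis, and continuity of polynomial roots.

The individual techniques are classical, and our contribution is their arrangement into a direct proof. Loop shifting and exponential weighting go back to Sandberg and Zames; see [10], [11]. Sandberg [12] constructed periodic responses by contraction, and general entrainment results for Lur'e systems appear in [13], [14]. Our weighted estimate is a form of fading memory [15]. The link between scaled graphs and the gains of real shifts appears in [2], [16], and Lemma 4 below is a disk case of the separation bound in [3], [7]. Difference quotients [17, Ch. 8] and continuity arguments [18, Sec. 1.3] are standard. The interpolation inequality in Lemma 1 is used as in [1].

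Section II fixes notation, and Section III defines the gains. Section IV contains the theorem and its proof. Section V illustrates the role of the third step, and Section VI concludes.

## II. Preliminaries

For a compact real interval $I$, let $D_I\subset\mathbb C$ be the closed disk with diameter $I$.

### A. Signals

Signals are real and defined on all of $\mathbb R$. The spaces $L_2$ and $L_{2e}$ consist of the square-integrable and locally square-integrable signals that vanish for $t<0$.

For $\omega>0$, let $T=2\pi/\omega$, and let $\mathcal U_\omega$ be the space of locally square-integrable signals with $u(t+T/2)=-u(t)$. As in [1], zero frequency stands for the non-periodic case: $\mathcal U_0=L_2$ and $T=\infty$. Each $\mathcal U_\omega$ is a Hilbert space with norm $\|u\|_T^2=\int_0^T u^2$.

Let $\mathcal U^1_\omega$ consist of the locally absolutely continuous $u\in\mathcal U_\omega$ with $\|u'\|_T<\infty$. In [1] this space is $\mathcal U_\omega\cap H^1[0,T]$ for $\omega>0$, and $H_0^1$ for $\omega=0$.

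Write $\Delta_\delta f=f-f(\cdot-\delta)$. For $f\in\mathcal U_\omega$,

$$\sup_{\delta>0}\ \delta^{-1}\|\Delta_\delta f\|_T=\|f'\|_T, \tag{1}$$

and the left side is finite exactly when $f$ agrees almost everywhere with an element of $\mathcal U_\omega^1$. This follows from Parseval's identity and Fatou's lemma, since $|1-\mathrm e^{-j\nu\delta}|/\delta$ is at most $|\nu|$ and tends to $|\nu|$ as $\delta\to0$.

### B. Systems

A stable, strictly proper, real rational $G$ with impulse response $g$ acts by $(Gf)(t)=\int_0^\infty g(s)f(t-s)\,ds$. On $L_{2e}$ this is the response from rest, and on periodic signals it is the steady-state response. By Parseval's identity, $G$ maps $\mathcal U_\omega$ into itself with norm at most $\|G\|_\infty=\sup_\nu|G(j\nu)|$. We discard the trivial case $G=0$.

The Lur'e system is

$$y=Ge,\qquad e=u-\phi(y). \tag{2}$$

It is *well-posed* if $e\mapsto e+\phi(Ge)$ has a causal inverse on $L_{2e}$. In that case $R=[G,\phi]$ denotes the map $u\mapsto y$.

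For $A>0$ and $|x|,|x'|\le A$, the nonlinearity obeys

$$a(A)\le\frac{\phi(x)-\phi(x')}{x-x'}\le b(A),\qquad c(A)\le\frac{\phi(x)}{x}\le d(A), \tag{3}$$

whenever the denominators are nonzero. As in [1], the intervals $[c(A),d(A)]\subseteq[a(A),b(A)]$ are uniformly bounded and grow with $A\geq 0$. We allow $A=\infty$, with limiting endpoints $a^*,b^*,c^*,d^*$.

### C. Scaled Relative Graphs

The *Scaled Graph* (SG) of $G$ over $\mathcal U_\omega$ is

$$\mathrm{SG}_\omega(G)=\Big\{\tfrac{\|Ge\|_T}{\|e\|_T}\,\mathrm e^{\pm j\angle(e,Ge)}\ \Big|\ 0\ne e\in\mathcal U_\omega\Big\},$$

and $\mathrm{SG}(G)=\mathrm{SG}_0(G)$. The finite points of $\mathrm{SG}_\omega(G)^{-1}$ are $z=\frac{\|e\|_T}{\|y\|_T}\mathrm e^{\pm j\angle(e,y)}$ with $y=Ge\neq0$. Expanding squares gives

$$|z+m|\,\|y\|_T=\|e+my\|_T\qquad(m\in\mathbb R). \tag{4}$$

Define the margin $r_\omega(I)=\operatorname{dist}(\mathrm{SG}_\omega(G)^{-1},-D_I)$, and set

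$$r_{\omega,A}=r_\omega([c(A),d(A)]),\qquad r^\partial_{\omega,A}=r_\omega([a(A),b(A)]).$$

Both are nonincreasing in $A$. Their values at $A=\infty$ are written $r_\omega$ and $r_\omega^\partial$.

The hypotheses of [1, Theorem 1] are the following.

**Condition 1.** $G$ is stable, rational and strictly proper, $\phi$ is odd and obeys (3), and for some $r>0$,

$$\operatorname{dist}\big(\mathrm{SG}(G)^{-1},-\tau D_{[a^*,b^*]}\big)\ge r\qquad\text{for all }\tau\in[0,1]. \tag{5}$$

## III. Frequency- and Amplitude-Dependent Gains

### A. Steady-State Gains

Let $\omega>0$, and switch on an input $u\in\mathcal U_\omega$ at $t=0$. The system is *period-preserving* if there are always $\tilde e,\tilde y\in\mathcal U_\omega$ such that $e(t)-\tilde e(t)\to0$ and $y(t)-\tilde y(t)\to0$ as $t\to\infty$. For $\omega=0$, put $\tilde e=e$ and $\tilde y=y$.

Call $u$ *$U$-admissible* if $u\in\mathcal U^1_\omega$ and its *harmonic energy* $\|u\|_T\|u'\|_T$ is at most $U$. The gains of interest are

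$$\gamma_\omega(R)=\sup_{0\ne u\in\mathcal U_\omega}\frac{\|\tilde y\|_T}{\|u\|_T},\qquad \gamma_{\omega,U}(R)=\sup_{0\ne u\ U\text{-admissible}}\frac{\|\tilde y\|_T}{\|u\|_T},$$

where an empty supremum is zero.

### B. The Amplitude Inequality

**Lemma 1.** *Every $f\in\mathcal U_\omega^1$ satisfies $\|f\|_\infty^2\le2\|f\|_T\|f'\|_T$.*

*Proof.* The signal has a zero $t_0\in[0,T]$, by a change of sign if $\omega>0$ and at $t_0=0$ otherwise. Apply the Cauchy–Schwarz inequality to $f(t)^2=2\int_{t_0}^tff'$ for $t\in[0,T]$. ∎

A *gain pair* consists of nondecreasing functions of $A\ge0$, with $0\le\lambda_{\omega,A}\le1/r_{\omega,A}$ and $0\le\lambda^\partial_{\omega,A}\le1/r^\partial_{\omega,A}$, such that

$$\|\tilde y\|_T\le\lambda_{\omega,A}\|u\|_T,\qquad\|\tilde y'\|_T\le\lambda^\partial_{\omega,A}\|u'\|_T \tag{6}$$

whenever $u\in\mathcal U_\omega^1$ and $\|\tilde y\|_\infty\le A$. Theorem 1 shows that the reciprocal margins form a gain pair, and hence so do the best constants in (6). Either choice may be used in

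$$B(A)=\sqrt{2\lambda_{\omega,A}\lambda^\partial_{\omega,A}U},\qquad A_{\omega,U}=\inf\{A>0\mid B(A)\le A\}. \tag{7}$$

In [1] the constraint is written $\|\tilde y\|_\infty\le B(A)\le A$. We impose only the second inequality, and prove that for $A>0$ it implies the first.

## IV. Gain Computation by Contraction

Condition 1 is assumed throughout this section. Put

$$k=\frac{a^*+b^*}{2},\qquad\rho=\frac{b^*-a^*}{2},\qquad\psi(x)=\phi(x)-kx,\qquad H=\frac{G}{1+kG}.$$

Then $\psi$ is odd and $\rho$-Lipschitz.

### A. The Shifted LTI Block

**Lemma 2.** *$H$ is stable and strictly proper, and $\|H\|_\infty\le1/(\rho+r)$.*

*Proof.* Let $e_N=\cos(\nu t)\mathbf 1_{[0,N]}$. The signal $Ge_N$ differs from $\operatorname{Re}(G(j\nu)\mathrm e^{j\nu t})\mathbf 1_{[0,N]}$ by two switching transients, whose $L_2$-norms are bounded in $N$. Since $\|e_N\|\to\infty$,

$$\frac{\|Ge_N\|}{\|e_N\|}\to|G(j\nu)|,\qquad\frac{\langle e_N,Ge_N\rangle}{\|e_N\|^2}\to\operatorname{Re}G(j\nu).$$

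Thus $G(j\nu)$ lies in the closure of $\mathrm{SG}(G)$, a fact known from [3]. Whenever $G(j\nu)\ne0$, (5) therefore gives

$$|G(j\nu)^{-1}+\tau k|\ge\tau\rho+r\qquad(0\le\tau\le1). \tag{8}$$

Write $G=n/p$, where $p$ is monic and Hurwitz and $\deg n<\deg p$. The polynomials $p+\tau kn$ are monic of constant degree, and by (8) they have no imaginary roots. By continuity of roots they are all Hurwitz, so $H=n/(p+kn)$ is stable and strictly proper. The norm bound is (8) at $\tau=1$. ∎

### B. Solving the Loop on the Whole Time Axis

Let $h$ be the impulse response of $H$, and write $f_\epsilon(t)=\mathrm e^{\epsilon t}f(t)$. Fix $\epsilon>0$ so small that $g_\epsilon$ and $h_\epsilon$ decay exponentially and

$$\mu:=\sup_\nu|H(j\nu-\epsilon)|\quad\text{satisfies}\quad\mu\rho<1.$$

This is possible because $\mu\le1/(\rho+r)+\|h_\epsilon-h\|_{L_1}$. Define

$$|f|_t^2=\int_{-\infty}^t\mathrm e^{2\epsilon s}f(s)^2\,ds,\qquad X=\{f\mid|f|_t<\infty\text{ for all }t\in\mathbb R\}.$$

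The space $X$ contains both $L_{2e}$ and every $\mathcal U_\omega$.

**Lemma 3.** *For each $u\in X$, the equation $y=G(u-\phi(y))$ has exactly one solution $y=Su$ in $X$. This solution is continuous, and there is a constant $C$ such that*

$$|(Su_1)(t)-(Su_2)(t)|\le C\,\mathrm e^{-\epsilon t}\,|u_1-u_2|_t\qquad(u_1,u_2\in X,\ t\in\mathbb R). \tag{9}$$

*Proof.* We have $(Hf)_\epsilon=h_\epsilon*f_\epsilon$, and this convolution is causal. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$|Hf|_t\le\mu|f|_t,\qquad|(Hf)(t)|\le\|h_\epsilon\|_{L_2}\,\mathrm e^{-\epsilon t}|f|_t. \tag{10}$$

Moreover, $Hf$ is continuous, being locally a weighted convolution of two square-integrable functions. In the same way $G$ maps $X$ into itself.

The equation can be written as $(1+kG)y=G(u-\psi(y))$. On $X$, the operator $1+kG$ has inverse $1-kH$, so the equation is equivalent to

$$y=H(u-\psi(y)). \tag{11}$$

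By (10), the right side is a $\mu\rho$-contraction of the weighted $L_2$-space on $(-\infty,t]$. Its unique fixed points for different $t$ agree on their common domains, and so define the unique solution in $X$.

For two inputs, let $w=u_1-u_2-\psi(Su_1)+\psi(Su_2)$, so that $Su_1-Su_2=Hw$. Then $|w|_t\le|u_1-u_2|_t+\mu\rho|w|_t$. The second bound in (10) gives (9) with $C=\|h_\epsilon\|_{L_2}/(1-\mu\rho)$. ∎

### C. From SG Distance to Gain

**Lemma 4.** *Let $I\subseteq[a^*,b^*]$ be a compact interval. Then $r_\omega(I)\ge r$. If $e,v\in\mathcal U_\omega$, $y=Ge$, and $v(t)\in I\,y(t)$ almost everywhere, then*

$$r_\omega(I)\,\|y\|_T\le\|e+v\|_T.$$

*Proof.* Take any $e\in\mathcal U_\omega$ with $y=Ge\ne0$, and let $z$ be a corresponding point of $\mathrm{SG}_\omega(G)^{-1}$. Since $y=H(e+ky)$, Lemma 2 and (4) give $|z+k|\ge\rho+r$. Hence $r_\omega(I)\ge r_\omega([a^*,b^*])\ge r$.

Now write $I=[m-\sigma,m+\sigma]$, so that $|v-my|\le\sigma|y|$ almost everywhere. By (4),

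$$\|e+v\|_T\ge\|e+my\|_T-\|v-my\|_T\ge(|z+m|-\sigma)\|y\|_T\ge r_\omega(I)\|y\|_T.$$

The last step holds because $z$ lies outside $-D_I$, at distance $|z+m|-\sigma$. The case $y=0$ is trivial. ∎

### D. Main Result

**Theorem 1** ([1, Theorem 1]). *Under Condition 1, the following hold for $R=[G,\phi]$ and all $\omega,U\ge0$.*

1) *$R$ is well-posed and period-preserving, and transients decay exponentially.*

2) *$\gamma_\omega(R)\le1/r_\omega\le1/r<\infty$.*

3) *The reciprocal margins form a gain pair. For every gain pair, $A_{\omega,U}$ is finite, and every $U$-admissible input satisfies*

$$\|\tilde y\|_\infty\le B(A)\le A \tag{12}$$

*for $A=A_{\omega,U}$, as well as for every $A>0$ with $B(A)\le A$. Moreover,*

$$\gamma_{\omega,U}(R)\le1/r_{\omega,A_{\omega,U}}.$$

*Proof.* **Part 1).** Let $u\in L_{2e}$. Since $S0=0$, (9) shows that $Su$ vanishes for $t\le0$ and depends causally on $u$. Hence $e=u-\phi(Su)$ lies in $L_{2e}$ and solves $u=e+\phi(Ge)$. Any solution has $Ge=Su$ by Lemma 3, so $e$ is unique. The system is therefore well-posed, and $R=S$ on $L_{2e}$.

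Now let $u\in\mathcal U_\omega$. As $\psi$ is odd, the right side of (11) maps $\mathcal U_\omega$ into itself. By Lemma 2 it is a contraction there, with constant $\rho/(\rho+r)$. Its fixed point lies in $X$, so

$$\tilde y:=Su\in\mathcal U_\omega,\qquad\tilde e:=u-\phi(\tilde y)\in\mathcal U_\omega.$$

Switching $u$ on at $t=0$ changes it only for $t<0$. Thus (9) gives $|y(t)-\tilde y(t)|\le C|u|_0\,\mathrm e^{-\epsilon t}$ for $t\ge0$. Since $\phi$ is Lipschitz, $e-\tilde e=\phi(\tilde y)-\phi(y)$ decays at the same rate.

**Part 2).** Suppose $\|\tilde y\|_\infty\le A\le\infty$. Lemma 4, applied to $\tilde e$ and $\phi(\tilde y)$ with $I=[c(A),d(A)]$, gives

$$\|\tilde y\|_T\le\|u\|_T/r_{\omega,A},\qquad r_{\omega,A}\ge r. \tag{13}$$

Take $A=\infty$.

**Part 3).** Again suppose $\|\tilde y\|_\infty\le A\le\infty$. Since $G$ commutes with $\Delta_\delta$, Lemma 4 also applies to $\Delta_\delta\tilde e$ and $\Delta_\delta\phi(\tilde y)$, with $I=[a(A),b(A)]$. It gives

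$$\|\Delta_\delta\tilde y\|_T\le\|\Delta_\delta u\|_T/r^\partial_{\omega,A}.$$

By (1), $u\in\mathcal U_\omega^1$ implies $\tilde y\in\mathcal U_\omega^1$ and $\|\tilde y'\|_T\le\|u'\|_T/r^\partial_{\omega,A}$. Together with (13), this shows that the reciprocal margins form a gain pair.

Fix any gain pair. The function $B$ is nondecreasing and bounded by $\sqrt{2U/(r_\omega r_\omega^\partial)}$. Hence $A_{\omega,U}$ is finite and $B(A_{\omega,U})\le A_{\omega,U}$.

Let $u$ be $U$-admissible, and put $M(\theta)=\|S(\theta u)\|_\infty$ for $0\le\theta\le1$. Lemma 1 and (6) give the implication

$$M(\theta)\le A\quad\Longrightarrow\quad M(\theta)\le\theta B(A). \tag{14}$$

The input is bounded by Lemma 1, and $\mathrm e^{-\epsilon t}|u|_t\le\|u\|_\infty/\sqrt{2\epsilon}$. By (9), $M$ is therefore continuous, and $M(0)=0$.

Let $A>0$ satisfy $B(A)\le A$. If $M(1)>A$, then $M(\theta)=A$ for some $\theta<1$, and (14) gives $A\le\theta A$, which is impossible. So $\|\tilde y\|_\infty=M(1)\le A$. Taking the infimum gives $\|\tilde y\|_\infty\le A_{\omega,U}$. Now (14) at $\theta=1$ proves (12), and (13) with $A=A_{\omega,U}$ proves the gain bound. ∎

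The proof of parts 1) and 2) does not need the assumption $\|u\|_\infty<\infty$ made in [1]. Also, since transients decay exponentially, $\|\tilde y\|_T/\|u\|_T$ is the limit of the ratio of the output and input $L_2$-norms on $[0,t]$. This is the other expression for the gain used in [1].

## V. Example

The scaling step in part 3) cannot be replaced by repeatedly improving the a priori amplitude bound. To see this, move the pole in the phase-locked loop example of [1] and take

$$G(s)=\frac1{s+3/2},\qquad\phi(x)=\sin x,$$

with the tightest intervals in (3). Here $e=y'+\frac32y$ and $\langle y',y\rangle=0$. The finite points of $\mathrm{SG}_\omega(G)^{-1}$ are therefore $\frac32\pm j\|y'\|_T/\|y\|_T$, and the infimum of $\|y'\|_T/\|y\|_T$ is $\omega$. Since $[a^*,b^*]=[-1,1]$, Condition 1 holds with $r=\frac12$, and

$$r_\omega([\alpha,1])=\sqrt{(2+\alpha/2)^2+\omega^2}-\frac{1-\alpha}{2}\qquad(-1\le\alpha\le1).$$

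For $0<A\le\pi$ we have $a(A)=\cos A$, $c(A)=\sin(A)/A$ and $b(A)=d(A)=1$. With the reciprocal margins as gain pair, the inequality $B(A)\le A$ at $\omega=0$ reads

$$2U\le A^2\Big(\frac32+\frac{\sin A}{A}\Big)\Big(\frac32+\cos A\Big).$$

The right side is about $8.47$ at $A=2$, and is $3\pi^2/4\approx7.40$ at $A=\pi$. For $U=4$, we thus have $B(2)<2$ and $B(\pi)>\pi$. Both inequalities persist for small $\omega>0$.

Since $B$ is nondecreasing, the iteration $A\mapsto B(A)$ started from $\sqrt{2U/(r_\omega r^\partial_\omega)}$ stays above $\pi$. Theorem 1 nevertheless certifies $\|\tilde y\|_\infty\le2$ for all $4$-admissible inputs at these frequencies.

## VI. Conclusion

Under the hypotheses of [1], the amplitude-dependent Bode bound follows from a contraction estimate, a triangle inequality and the intermediate value theorem. The argument covers periodic inputs with half-wave symmetry as well as the non-periodic case $\omega=0$. It also shows that any positive solution of $B(A)\le A$ certifies the steady-state amplitude, even when the solutions do not form an interval.
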